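# The Minimax Trade-off Between Rollouts and Critics in Approximate Modified Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-based modified policy iteration trains a policy on rollouts that are cut after $m$ steps and completed by a learned value function, the critic. The parameter $m$ is meant to trade the approximation error of the critic against the estimation error of the classifier. We determine this trade-off over all algorithms. Consider a finite-horizon problem with $B$ simulated transitions per stage, policy spaces of log-size $h$, inherent greedy error $d'$, and $m$-step inherent Bellman errors $d_m$. If the critic space is not too large, the minimax loss per step is, up to a logarithmic factor,
$$d'+\min_m\Big\{\frac{d_m}{m}+m\sqrt{h/B}\Big\}.$$
Limiting the length of the rollouts limits the range of the minimum. In particular, a critic with error $d$ yields the rate $\sqrt d\,(h/B)^{1/4}$, the geometric mean of the two errors. This can be polynomially smaller than the best rate of one-step methods and that of critic-free methods. Under stronger approximation conditions, the same rate is minimax for discounted problems, with $B$ the total budget and no dependence on the discount factor.

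## 1. Introduction

Modified policy iteration (MPI; Puterman & Shin, 1978) alternates a greedy step with $m$ applications of the Bellman operator of the new policy:
$$\pi_{k+1}=\mathcal G v_k,\qquad v_{k+1}=(T_{\pi_{k+1}})^m v_k .$$
Building on Gabillon et al. (2011), Scherrer et al. (2012) introduced classification-based MPI (CBMPI), in which a classifier performs the first step and a regressor the second. With $B$ transitions per iteration, their bound on the loss has the form
$$\gamma^m\big(d_m+\sqrt{m/B}\big)+d'+\sqrt{m/B},\tag{1}$$
where $d_m$ and $d'$ are the approximation errors of the value and policy spaces. They read Eq. 1 as a trade-off in $m$, and their experiments favour an intermediate $m$ when the critic is poor.

Eq. 1 does not establish such a benefit. The factor $\gamma^m$ is of order one until $m$ exceeds the effective horizon. Unless $d_m$ itself decreases, no shorter rollout therefore improves on $m=1$ by more than a constant. Moreover, Eq. 1 bounds one algorithm, and so it cannot say how much an imperfect critic is worth or how long rollouts have to be.

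This paper answers both questions. We give two variants of CBMPI (Sec. 3) in which the error of the critic is divided by $m$ (Sec. 4), while the estimation error of the classifier is multiplied by $m$ (Sec. 5). Our main result, Thm. 2 in Sec. 6, shows that no algorithm achieves a better exchange, up to a logarithmic factor. It covers learners that are fully adaptive, re-simulate from states already visited, and return policies outside the policy space. Thm. 3 is its discounted counterpart.

Several ingredients of the upper bounds are known. Sun et al. (2018) and Efroni et al. (2018) show that multi-step greedy policies attenuate value errors, taking the multi-step optimization as given. Our first algorithm performs this optimization by Policy Search by Dynamic Programming (PSDP; Bagnell et al., 2003). The second combines online learning of policies (Even-Dar et al., 2009; Ross & Bagnell, 2014), abstaining experts (Freund et al., 1997), and periodic output policies (Scherrer & Lesner, 2012).

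For the evaluation of a fixed policy, the choice of $m$ was studied by Kearns & Singh (2000) and, with minimax lower bounds, by Duan & Wainwright (2022). For control, Krishnamurthy et al. (2025) and Li (2026) prove exponential lower bounds when the policy space is not closed under the greedy step. Our lower bounds hold when it is closed. We know of no earlier minimax characterization of the rollout length for control.

## 2. Background

We write $\nu f$ for the mean of $f$ under a distribution $\nu$, and $\mathrm{sd}_\nu(f)$ for its standard deviation. The span of $f$ is $\max f-\min f$. State spaces are finite but arbitrarily large, and $\mathcal A$ is a finite action set. The symbols $\lesssim$ and $\gtrsim$ hide only factors polynomial in $|\mathcal A|$ and in the coefficient $C$ defined below.

**Finite-horizon problems.** There are stages $t=0,\dots,H-1$, each with a sampling distribution $\mu_t$. Rewards may be random. We set $(T_af)(s)=\mathbb E[r+f(s')\mid s,a]$ and define $T_\pi$ likewise for a decision rule $\pi$. A policy is a sequence of possibly randomized decision rules. Its performance and its loss per step are
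$$J(\pi)=\frac1H\,\mathbb E\Big[\sum_t r_t\ \Big|\ s_0\sim\mu_0,\ \pi\Big],\qquad l(\pi)=\max_{\pi'}J(\pi')-J(\pi).$$
The law $\rho^\pi_t$ of $s_t$ is assumed to satisfy $\rho_t^\pi\le C\mu_t$ for every policy.

We are given sets $\Pi_t$ of deterministic decision rules and sets $\mathcal F_t$ of value functions, with $\mathcal F_H=\{0\}$. Their sizes are at most $2^h$ and $2^D$, for integers $h,D\ge1$. Let $U_t^j$ be the set of functions $T_{\pi_t}\cdots T_{\pi_{t+j-1}}g$ with $\pi_i\in\Pi_i$ and $g\in\mathcal F_{t+j}$, so that $U_t^0=\mathcal F_t$. The stage-wise versions of the errors in Eq. 1 are
$$d_m=\max_t\max_{u\in U_t^m}\min_{f\in\mathcal F_t}\mathrm{sd}_{\mu_t}(u-f),\qquad
d'=\max_{t,j}\max_{u\in U_{t+1}^j}\min_{\pi\in\Pi_t}\mu_t\big(\max_aT_au-T_\pi u\big).$$
We choose the unit of reward so that rewards lie in $[-1,1]$ and all functions in the sets $U_t^j$ have span at most $1$.

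**Learners.** A learner knows the state, policy and value spaces, and its simulations form a forest. It may draw a root from any $\mu_t$. It may also apply any action at any node, as often as it likes, and receive a reward and a child node. It uses at most $HB$ transitions and at most as many roots, and then returns an arbitrary, possibly random, policy. It has *depth* $M$ if no path in the forest contains more than $M$ transitions. Throughout,
$$\sigma\triangleq\sqrt{h/B}.$$

**Discounted problems.** Here $T_af=\mathbb E[r+\gamma f(s')]$ and $J(\pi)=(1-\gamma)\mu v_\pi$, where $v_\pi$ is the discounted value. We assume $\mu P_{\pi_1}\cdots P_{\pi_j}\le C\mu$ for all sequences of decision rules, $P_\pi$ being the transition kernel of $\pi$. There is one value space $\mathcal F$, of size at most $2^D$, and $B$ denotes the *total* budget.

The learner has a set $\Psi$ of at most $2^h$ classifiers that may abstain, that is, maps $\psi(s,a)\ge0$ with $\sum_a\psi(s,a)\le1$. A distribution $\omega$ on $\Psi$ defines the rule $\pi_\omega(a|s)\propto\sum_\psi\omega(\psi)\psi(s,a)$, taken to be uniform where all these sums vanish. Let $U^j$ be the set of functions $(T_{\pi_\omega})^jg$ with $g\in\mathcal F$, and choose the unit as before.

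The two errors are now taken over convex hulls. With $\langle\psi,\alpha\rangle=\sum_a\psi(\cdot,a)\alpha(\cdot,a)$,
$$d_m=\sup_{u\in\mathrm{conv}\,U^m}\min_{f\in\mathcal F}\mathrm{sd}_\mu(u-f),\qquad
d'=\sup_\alpha\min_{\psi\in\Psi}\mu\Big(\big[\max_a\alpha(\cdot,a)\big]_+-\langle\psi,\alpha\rangle\Big).$$
Here $\alpha$ ranges over convex combinations of the advantage functions $T_au-T_{\pi_\omega}u$ with $u=(T_{\pi_\omega})^jg$ and $j\ge0$. Requiring these errors to be small is more demanding than the corresponding requirement in Scherrer et al. (2012).

## 3. Two Classification-Based MPI Algorithms

### 3.1 Block-CBMPI

The first algorithm is for finite horizons and fits a critic only once every $m$ stages. We call *boundaries* the positive stages among $H,H-m,H-2m,\dots$, and set $f_H=0$.

Stages are processed backwards. Let $b$ be the first boundary after stage $t$. A rollout draws $s\sim\mu_t$, takes a first action $a$, and then follows $\hat\pi_{t+1},\dots,\hat\pi_{b-1}$. Its return $Y$ is the sum of its rewards plus $f_b(s_b)$. Rollouts come in independent pairs, and a prime marks the second member. Let $n=\lfloor B/(4m)\rfloor$.

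- **Greedy step.** Generate $n$ pairs with uniformly random first actions, and set
$$\hat\pi_t\in\arg\max_{\pi\in\Pi_t}\sum_i\mathbf 1\{\pi(s_i)=a_i\}(Y_i-Y_i').$$
- **Evaluation step, only if $t$ is a boundary.** Generate $nm$ pairs with first actions given by $\hat\pi_t$, and set
$$f_t\in\arg\min_{f\in\mathcal F_t}\sum_i\big(f(s_i)-f(s_i')-Y_i+Y_i'\big)^2.\tag{2}$$

The algorithm has depth $m$ and uses at most $4nmH\le HB$ transitions. For $m=1$ it is fitted value iteration with a classifier, and for $m=H$ it is PSDP.

### 3.2 Online-CBMPI

The second algorithm is for discounted problems. It runs $N$ phases of $K=\lfloor B/(4|\mathcal A|mN)\rfloor$ rounds, starting from any $f_1\in\mathcal F$ and from uniform weights $\omega$. The weights are never reset.

- **Greedy step, round $k$ of phase $i$.** Let $\pi_{ik}=\pi_\omega$. Draw $s\sim\mu$ and a uniform $j\in\{0,\dots,m-1\}$. For each action $a$, take $a$ in $s$, follow $\pi_{ik}$ for $j$ steps, and complete the discounted return $Y(a)$ with $f_i$. Set
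$$G(\psi)=\sum_a\psi(s,a)\Big(Y(a)-\sum_{a'}\pi_{ik}(a'|s)Y(a')\Big).$$
Multiply $\omega(\psi)$ by $e^{\eta G(\psi)}$, where $\eta=\sqrt{h/(mNK)}$, and normalize.
- **Evaluation step, end of phase $i<N$.** Generate $K$ pairs of $m$-step rollouts from independent roots, completed with $f_i$. Both members of a pair follow the same $\pi_{ik}$, with $k$ drawn uniformly for each pair. Obtain $f_{i+1}$ from Eq. 2.

The output policy $\hat\pi$ carries a memory $(i,k,j)$, initially uniform, with $0\le j<m$. If $j\ge1$, it acts with $\pi_{ik}$ and decrements $j$. If $j=0$, it draws $k'$ uniformly, acts with $\pi_{i-1,k'}$, and moves to $(i-1,k',m-1)$. Phases are indexed modulo $N$. The memory does not depend on the states, so $\hat\pi$ is a random sequence of decision rules.

## 4. Error Propagation

In both algorithms the error of the critic enters once every $m$ steps. We use the following consequence of Jensen's inequality, applied to $f-\mu f$. For distributions $\nu,\nu'\le C\mu$,
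$$|\nu f-\nu'f|\le2\sqrt C\,\mathrm{sd}_\mu(f).\tag{3}$$

For Block-CBMPI, let $u_t=T_{\hat\pi_t}g_{t+1}$, where $g_t=f_t$ at boundaries and $g_t=u_t$ elsewhere. The *greedy step error* is $\epsilon_t'=\max_aT_ag_{t+1}-u_t\ge0$. The *evaluation step error* at a boundary $t<H$ is $\epsilon_t=f_t-u_t$.

**Lemma 1.** *Block-CBMPI satisfies*
$$H\,l(\hat\pi)\le C\sum_{t<H}\mu_t\epsilon_t'+2\sqrt C\sum_{\text{boundaries }t<H}\mathrm{sd}_{\mu_t}(\epsilon_t).$$

*Proof.* For any policy $\pi$, telescoping gives $HJ(\pi)=\mu_0g_0+\sum_t\rho_t^\pi(T_{\pi_t}g_{t+1}-g_t)$. Subtracting the same identity for $\hat\pi$ yields
$$H\big(J(\pi)-J(\hat\pi)\big)=\sum_t\rho_t^\pi(T_{\pi_t}g_{t+1}-u_t)+\sum_{\text{boundaries }t<H}(\rho_t^{\hat\pi}-\rho_t^\pi)\epsilon_t .$$
Each term of the first sum is at most $C\mu_t\epsilon'_t$. Eq. 3 bounds the second sum. ∎

For Online-CBMPI, let $u_{ik}^j=(T_{\pi_{ik}})^jf_i$ and $\epsilon_i=f_{i+1}-\frac1K\sum_ku_{ik}^m$, with $f_{N+1}=f_1$. Let $\bar\alpha(\cdot,a)$ be the average of $T_au_{ik}^j-u_{ik}^{j+1}$ over $i$, $k$ and $0\le j<m$.

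**Lemma 2** (Proof in Appendix A). *With the loss averaged over the memory, Online-CBMPI satisfies*
$$l(\hat\pi)\le Cd'+C\max_{\psi\in\Psi}\mu\langle\psi,\bar\alpha\rangle+\frac{2\sqrt C}{mN}\sum_{i=1}^N\mathrm{sd}_\mu(\epsilon_i).$$

## 5. Finite-Sample Analysis

A return of length $m$ has noise of order $\sqrt m$, and the budget pays for about $B/m$ returns. The classifier therefore has an estimation error of order $m\sigma$.

**Theorem 1** (Proof in Appendix B). *If $m\le H$ and $B\ge4m$, Block-CBMPI satisfies*
$$\mathbb E\,l(\hat\pi)\lesssim d'+m\sigma+\mathbf 1\{m<H\}\Big(\frac{d_m}{m}+\sqrt{\frac D{mB}}\Big).\tag{4}$$
*If $B\ge4|\mathcal A|mN$, then for every $\gamma\in(0,1)$ Online-CBMPI satisfies*
$$\mathbb E\,l(\hat\pi)\lesssim d'+m\sigma+\frac{d_m}m+\frac1{mN}+\sqrt{\frac{ND}B}.\tag{5}$$

**Remark 1.** The last term of Eq. 4 is at most $m\sigma$ when $D\le m^3h$. The critic space may thus be $m^3$ times more complex than the policy space at no cost in the rate.

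**Remark 2.** Suppose that $\Psi$ contains the discounted state-action occupancy of an optimal policy divided by $C\mu$. The proof of Lemma 2 then shows that $d'$ can be dropped from Eq. 5. This is a realizability condition of the kind used by Zhan et al. (2022).

## 6. Minimax Analysis

### 6.1 Main results

A *profile* is a sequence $\bar d_m\in[0,1]$ such that $\bar d_m$ is non-decreasing and $\bar d_m/m$ is non-increasing. Constant sequences are the basic example. Fix a profile and a number $\bar d'\in[0,1]$. Consider all finite-horizon problems with two actions, $C\le4$, $d'\le\bar d'$, and $d_m\le\bar d_m$ for all $m$. Let $\mathcal L_M$ be the infimum, over learners of depth $M$, of the worst-case expected loss on these problems. Define
$$\Phi(m)\triangleq\mathbf 1\{m<H\}\,\frac{\bar d_m}m+m\sigma ,$$
and let $m_*$ minimize $\Phi$ over $1\le m\le M$.

**Theorem 2** (Proof in Appendix E). *Let $H\ge2$, $B\ge h$ and $h\le D\le m_*^3h$. Let either $M\le H/6$, or $M=H$, which places no restriction on the learner. Then, with universal constants,*
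$$\bar d'+\frac{\Phi(m_*)}{\log^{3/2}H}\ \lesssim\ \mathcal L_M\ \lesssim\ \bar d'+\Phi(m_*).$$

**Remark 3.** Take $\bar d'=0$, $\bar d_m\equiv d$ and $M=H$. Up to the logarithm, Thm. 2 gives three regimes.

| Error of the critic | Optimal rollout length | Minimax loss |
|---|---|---|
| $d\le\sigma$ | $1$ | $\sigma$ |
| $\sigma\le d\le H^2\sigma$ | $\sqrt{d/\sigma}$ | $\sqrt{d\sigma}$ |
| $d\ge H^2\sigma$ | $H$ | $H\sigma$ |

In the middle regime, a loss $\varepsilon$ costs $B=\tilde\Theta(d^2h/\varepsilon^4)$ transitions per stage. Halving the error of the critic is then worth as much as quadrupling the budget.

**Remark 4.** Both the rollouts and the critic are needed. A learner of depth $M\le H/6$ loses order $d/M$ whatever its budget (Eq. 9). Without a critic, that is with $\mathcal F_t=\{0\}$ and the trivial profile $\bar d_m\equiv1$, the same proof gives the minimax loss $\min(\sqrt\sigma,H\sigma)$ up to the logarithm. For instance, let $d=\sqrt\sigma$ and $H\ge6/\sqrt\sigma$. One-step learners and critic-free learners both have the rate $\sigma^{1/2}$, whereas Block-CBMPI attains $\sigma^{3/4}$.

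For discounted problems, let $\mathcal L^\gamma$ be the minimax loss over problems with two actions, $C\le4$, $d'=0$, and $d_m\le d$ for all $m$.

**Theorem 3** (Proof in Appendix F). *Let $0<d\le1$, $D\ge h\ge\log_2B$ and $B\ge\max\{4,D^2/(hd^4)\}$. Then, with universal constants,*
$$\frac{\sqrt d\,(h/B)^{1/4}}{\log^{3/2}B}\ \lesssim\ \sup_{\gamma\in(0,1)}\mathcal L^\gamma\ \lesssim\ \sqrt d\,(h/B)^{1/4}.$$

### 6.2 The hard MDPs

In the hard MDPs, correct decisions add to a hidden counter, which is paid out slowly after a delay. Values then vary little between states, so the zero critic is accurate, while the loss accumulates. Two further devices are needed.

- Decisions are grouped into short combination locks. This prevents one rollout from being informative about many stages at once.
- The counter diffuses. This keeps $C$ bounded even for policies that can read it.

Fix integers $q\ge1$ and $w\ge2$. Let $m=qw$, $L=100q$ and $0\le\delta\le1/(Lm)$. The actions are $0$ and $1$. Time is divided into *cycles* of $3m$ steps. A cycle consists of $q$ *slots* of $w$ steps, then $m$ idle steps, then $m$ paying steps.

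Besides its position in time, the system has a visible context $x$ and a hidden *label* $(\beta,y)$. The label consists of a flag $\beta\in\{0,1\}$ and a counter $y\in\{0,\dots,L-1\}$. The context stays fixed between the steps of a slot and is redrawn uniformly at every other transition. The slot and its context determine a *lock* $\ell$. A lock is either *dead*, or *live* with a code $\theta_\ell\in\{0,1\}^w$.

- At step $i$ of a slot, the flag becomes $1$ if the lock is live, the action is $\theta_{\ell,i}$, and either $i=1$ or $\beta=1$. Otherwise it becomes $0$.
- At the last step of a slot, the new flag is added to $y$. Then $100q$ independent increments are added, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Each addition is clipped to $[0,L-1]$.
- At a paying step, the reward is $\pm1$ with mean $\delta y$. All other rewards are $0$.
- The label is unchanged outside the slots, except that it is redrawn uniformly when a cycle ends.

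Labels are hidden by a random decoder, as in Sekhari et al. (2021) and Foster et al. (2022). At each position in time, a large set $\mathcal O$ of *names* is partitioned into $2L$ equal parts, one per label. The state is the position, the context, and a name drawn uniformly from the part of the current label. The sampling distributions are uniform over states, and the value spaces are $\{0\}$.

In the **finite-horizon version**, $3m\le H$. There are $\lfloor H/(3m)\rfloor$ cycles, followed by idle steps. There are $h$ contexts, and each pair of a slot and a context is a different lock. The set $\Pi_t$ contains all maps from contexts to actions.

In the **discounted version**, $w\le h$ and the position is taken modulo $3m$. There are $\lfloor h/w\rfloor$ contexts, and the lock is the context. The set $\Psi$ contains the non-abstaining rules that play a fixed code for each context, and action $0$ outside the slots. Thus $|\Psi|\le2^h$.

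**Lemma 3** (Proof in Appendix C). *For all codes and partitions, $C\le4$ and $d'=0$. In the finite-horizon version, functions in $U_t^j$ have span at most $\delta L\min(j,m)$. In the discounted version, functions in $U^j$ have span at most $4\delta Lm$.*

**Lemma 4** (Proof in Appendix D). *Let $\Lambda$ be the number of locks and $Q$ the total budget. Suppose that either*

*(i) $2^w\ge q^2$ and $\delta^2\le\Lambda/(100Q)$, or*

*(ii) the learner has depth $m$.*

*Then the supremum of the expected loss over codes, name sets and partitions is at least $q\delta/48$ in the finite-horizon version. It is at least $\gamma^{6m}q\delta/24$ in the discounted version.*

## 7. Summary and Extensions

Rollouts of length $m$ divide the approximation error of a critic by $m$ and multiply the estimation error of a classifier by $m$. Up to a logarithmic factor, no use of a simulator does better. The intermediate values of the MPI parameter are therefore minimax optimal over a wide range of critic errors.

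Some questions remain. We have not determined the exact logarithm, the dependence on $C$ and $|\mathcal A|$, or the rate when $D>m_*^3h$. Our problem classes bound rewards and spans on the same scale, and classes with less reward noise may have smaller rates. Finally, Thm. 3 uses abstaining classifiers and errors taken over convex hulls. We make no claim about the discounted minimax rate without these conditions.

## References

- Bagnell, J. A., Kakade, S., Ng, A., and Schneider, J. Policy search by dynamic programming. *NIPS*, 2003.
- Duan, Y. and Wainwright, M. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.
- Efroni, Y., Dalal, G., Scherrer, B., and Mannor, S. Multiple-step greedy policies in online and approximate reinforcement learning. arXiv:1805.07956, 2018.
- Even-Dar, E., Kakade, S., and Mansour, Y. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
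- Foster, D., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. Using and combining predictors that specialize. *STOC*, 1997.
- Gabillon, V., Lazaric, A., Ghavamzadeh, M., and Scherrer, B. Classification-based policy iteration with a critic. *ICML*, 2011.
- Kearns, M. and Singh, S. Bias-variance error bounds for temporal difference updates. *COLT*, 2000.
- Krishnamurthy, A., Li, G., and Sekhari, A. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- Li, G. The sample complexity of policy learning with μ-resets. arXiv:2608.07772, 2026.
- Puterman, M. and Shin, M. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 1978.
- Ross, S. and Bagnell, J. A. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.
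- Scherrer, B., Gabillon, V., Ghavamzadeh, M., and Geist, M. Approximate modified policy iteration. *ICML*, 2012. arXiv:1205.3054.
- Scherrer, B. and Lesner, B. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NIPS*, 2012.
- Sekhari, A., Dann, C., Mohri, M., Mansour, Y., and Sridharan, K. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
- Sun, W., Bagnell, J. A., and Boots, B. Truncated horizon policy search: Combining reinforcement learning and imitation learning. *ICLR*, 2018.
- Zhan, W., Huang, B., Huang, A., Jiang, N., and Lee, J. Offline reinforcement learning with realizability and single-policy concentrability. arXiv:2202.04634, 2022.

---

# Supplementary Material

## A. Proof of Lemma 2

Let $\bar v$ be the average of $u_{ik}^j$ over $i$, $k$ and $0\le j<m$.

**The optimal policy.** Telescoping in $j$ and summing cyclically in $i$, the average of $u_{ik}^{j+1}-u_{ik}^j$ equals $-\frac1{mN}\sum_i\epsilon_i$. Since $T_a$ is affine,
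$$T_a\bar v-\bar v=\bar\alpha(\cdot,a)-\frac1{mN}\sum_i\epsilon_i .$$
Let $\pi_*$ be a stationary deterministic optimal policy, and let $\nu_*\le C\mu$ be its normalized discounted occupancy. Telescoping along its trajectory gives
$$J(\pi_*)-(1-\gamma)\mu\bar v=\nu_*(T_{\pi_*}\bar v-\bar v)=\nu_*\bar\alpha(\cdot,\pi_*)-\frac1{mN}\sum_i\nu_*\epsilon_i.\tag{6}$$

**The output policy.** We telescope the function $(s,i,k,j)\mapsto u_{ik}^j(s)$ along the trajectory of $\hat\pi$. Its initial mean is $\mu\bar v$. Its Bellman residual is $0$ when $j\ge1$. When $j=0$, it is $\frac1K\sum_{k'}u_{i-1,k'}^m-f_i=-\epsilon_{i-1}$.

The memory is uniform at all times. Given the whole memory sequence, the state has a law at most $C\mu$. Hence there are distributions $\nu_i\le C\mu$ with
$$J(\hat\pi)-(1-\gamma)\mu\bar v=-\frac1{mN}\sum_i\nu_i\epsilon_i.\tag{7}$$

Subtract Eq. 7 from Eq. 6 and apply Eq. 3. The remaining term satisfies
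$$\nu_*\bar\alpha(\cdot,\pi_*)\le C\mu\big[\max_a\bar\alpha(\cdot,a)\big]_+\le Cd'+C\max_\psi\mu\langle\psi,\bar\alpha\rangle.\qquad∎$$

## B. Proof of Theorem 1

We call $X$ $\tau$-sub-Gaussian if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\tau/2}$ for all $\lambda$. We use two standard facts. A variable whose absolute value is at most that of a centered $\tau$-sub-Gaussian variable is $O(\tau)$-sub-Gaussian. The expected maximum absolute value of at most $2^h$ centered $\tau$-sub-Gaussian variables is $O(\sqrt{\tau h})$.

**Returns.** Fix the initial state, the decision rules and the critic of a rollout of length at most $m$. Each increment of the Doob martingale of the return is a reward plus a function of span at most $1$, centered and possibly discounted. It therefore lies in an interval of length $3$. By Hoeffding's lemma, the return is $3m$-sub-Gaussian. Its conditional mean also ranges over an interval of length at most $3$ as the initial state and first action vary.

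**Regression.** Let $u$ have span at most $1$. Consider $n'$ independent triples $(s,s',Z)$, where $s$ and $s'$ are independent with law $\mu$ and $Z=u(s)-u(s')+\zeta$. Suppose that, given $(s,s')$, the noise $\zeta$ is centered and $\tau$-sub-Gaussian, with $\tau\ge1$. We claim that the minimizer $\hat f$ of $\sum(f(s)-f(s')-Z)^2$ satisfies
$$\mathbb E\,\mathrm{sd}_\mu(\hat f-u)^2\le4\min_f\mathrm{sd}_\mu(f-u)^2+8\tau D/n'.\tag{8}$$

Let $\Delta_f=(f-u)(s)-(f-u)(s')$. Then $|\Delta_f|\le2$ and $\|\Delta_f\|^2\triangleq\mathbb E\Delta_f^2=2\,\mathrm{sd}_\mu(f-u)^2$. The function $\hat f$ minimizes $S(f)=\sum(\Delta_f^2-2\zeta\Delta_f)$. For $\lambda=1/(4\tau)$,
$$\mathbb Ee^{-\lambda(\Delta_f^2-2\zeta\Delta_f)}\overset{(a)}\le\mathbb Ee^{-\lambda\Delta_f^2/2}\overset{(b)}\le e^{-\lambda\|\Delta_f\|^2/4}.$$
**(a)** uses the assumption on $\zeta$. **(b)** uses $e^{-x}\le1-x/2$ on $[0,1]$.

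It follows that $\mathbb E\max_f[n'\|\Delta_f\|^2/4-S(f)]\le4\tau D$. Since $\mathbb ES(\hat f)\le n'\min_f\|\Delta_f\|^2$, Eq. 8 follows.

**Block-CBMPI.** Condition on the data of the later stages. The variable $|\mathcal A|\mathbf 1\{\pi(s)=a\}(Y-Y')$ has mean $\mu_tT_\pi g_{t+1}-\mathbb EY$, whose second term does not depend on $\pi$. It is $O(|\mathcal A|^2m)$-sub-Gaussian, because $Y-Y'$ is centered and $O(m)$-sub-Gaussian. Since $g_{t+1}$ belongs to some $U_{t+1}^j$,
$$\mathbb E\,\mu_t\epsilon_t'\lesssim d'+\sqrt{mh/n}\lesssim d'+m\sigma .$$
At a boundary $t<H$ we have $u_t\in U_t^m$. Eq. 8 with $\tau=6m$ and $n'=nm\ge B/8$ gives $\mathbb E\,\mathrm{sd}_{\mu_t}(\epsilon_t)\lesssim d_m+\sqrt{mD/B}$. There are at most $H/m$ such boundaries, and none if $m=H$. Lemma 1 now gives Eq. 4.

**Online-CBMPI.** In each round, let $R=\max_aY(a)-\min_aY(a)$. The definition of $\pi_\omega$ gives $\sum_\psi\omega(\psi)G(\psi)=0$. Moreover, all the values $G(\psi)$ lie in an interval of length $R$ that contains $0$. By Hoeffding's lemma, $\sum_\psi\omega(\psi)e^{\eta G(\psi)}\le e^{\eta^2R^2/8}$. Multiplying over the rounds gives
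$$\max_\psi\sum G(\psi)\le h/\eta+\eta\sum R^2/8 .$$

Now $R$ is at most $3$ plus the sum over $a$ of the absolute deviations of $Y(a)$ from its mean given $(s,j)$ and the past. So $\mathbb ER^2\lesssim m$, and the right-hand side above has mean $\lesssim\sqrt{mhNK}$.

For the same reason, $G(\psi)$ is $O(|\mathcal A|^2m)$-sub-Gaussian given the past. Its conditional means add up to $NK\mu\langle\psi,\bar\alpha\rangle$. The corresponding martingales, one for each $\psi$, have expected maximum $\lesssim\sqrt{mhNK}$. Therefore
$$\mathbb E\max_\psi\mu\langle\psi,\bar\alpha\rangle\lesssim\sqrt{mh/(NK)}\lesssim m\sigma .$$

For $i<N$, apply Eq. 8 to $u=\frac1K\sum_ku_{ik}^m$. The two members of a pair share $k$, and $|u_{ik}^m(s)-u_{ik}^m(s')|\le1$, so $\tau=O(m)$. Thus $\mathbb E\,\mathrm{sd}_\mu(\epsilon_i)\lesssim d_m+m\sqrt{ND/B}$. Finally, $\epsilon_N$ has span at most $2$. Lemma 2 now gives Eq. 5. ∎

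## C. Proof of Lemma 3

**Bounding $C$.** Let $W$ be the kernel of one clipped random increment. It preserves the uniform distribution. The sum of $n$ unclipped increments has the unimodal law $b_n(i)=\binom{2n}{n+i}4^{-n}$, with $b_n(0)\le1/\sqrt{\pi n}$.

The clipped walk is the free walk folded at $-\frac12$ and $L-\frac12$. So $W^n(y,y')$ is the sum of $b_n(i-y)$ over $i$ in the two progressions $y'+2L\mathbb Z$ and $-1-y'+2L\mathbb Z$. Within one progression, the differences $i-y$ are distinct as $i$ and $y$ vary. Hence
$$\sum_{y=0}^{L-2}\big|W^n(y+1,y')-W^n(y,y')\big|\le2\sum_i|b_n(i)-b_n(i-1)|=4b_n(0)\le\frac4{\sqrt{\pi n}} .$$

Fix any policy. The counter is uniform at a root and at the start of a cycle. Let $p_j$ be its law after $j\le q$ slots have ended since the latest such time. Let $\kappa_i(y)\le p_{i-1}(y)$ be the probability that the $i$-th of these slots has counter $y$ and ends with flag $1$. By linearity,
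$$p_j(y')=\frac1L+\sum_{i=1}^j\sum_{y=0}^{L-2}\kappa_i(y)\Big(W^{100q(j-i+1)}(y+1,y')-W^{100q(j-i+1)}(y,y')\Big).$$
If $p_0,\dots,p_{j-1}\le2/L$, then
$$p_j(y')\le\frac1L+\frac2L\sum_{i=1}^q\frac4{\sqrt{100\pi qi}}\le\frac1L+\frac2L\cdot\frac{0.8}{\sqrt\pi}\le\frac2L .$$
By induction, every counter value has probability at most $2/L$ at all times.

The context is uniform and independent of the counter, because it is redrawn whenever the counter is updated. The flag takes two values, and the name is uniform given the label. So the law of the state is at most $4$ times the uniform law. In the discounted version, this argument applies to each initial position, and the position remains uniform.

**Bounding $d'$.** The rules in $\Pi_t$ and the rules $\pi_\omega$ depend only on the position and the context. Couple two trajectories of such rules with the same contexts, actions, increments and redrawn labels. All updates are non-decreasing in $(\beta,y)$, and so is the mean reward. Thus each function in $U_t^j$ or $U^j$ depends on the name only through the label, and is non-decreasing in the label.

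At step $i$ of a live lock, the action $\theta_{\ell,i}$ maximizes the next label, and it affects neither the reward nor the next context. Elsewhere the action is irrelevant. The rule that plays the true codes is therefore greedy for all these functions at once. It belongs to the policy space and its advantage is non-negative. Hence $d'=0$ under both definitions.

**Bounding the spans.** In the finite-horizon version, the current cycle contributes between $0$ and $\delta L\min(j,m)$. Later cycles contribute an amount that does not depend on the current state.

In the discounted version, fix $\pi_\omega$. Let $\bar r_p$ be its mean reward at position $p$ of a complete cycle, and let $\bar r$ be the average over positions. From a state at position $p$, the mean reward at time $t$ equals $\bar r_{p+t}$ once the first cycle has ended. Before then, the total absolute discrepancy is at most $\delta Lm$.

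The partial sums of $\bar r_{p+t}-\bar r$ are also at most $\delta Lm$ in absolute value. By summation by parts, so are their discounted versions. Hence $(T_{\pi_\omega})^j0$ is within $2\delta Lm$ of the constant $\bar r\sum_{t<j}\gamma^t$. ∎

## D. Proof of Lemma 4

We draw the partitions independently and uniformly. Independently, each lock is dead with probability $\frac12$ and otherwise has a uniform code. We write $\theta$ for the state of all locks, and bound the loss averaged over these draws.

**Removing the names.** We append a test trajectory of the output policy to the learner's simulations. In the discounted case, we truncate it at a fixed large time, which changes $J$ arbitrarily little. The total number of names emitted is then at most some $Q'$ that does not depend on $\mathcal O$.

Given the past and the new label, the next name has been used before at the same position with probability at most $2LQ'/|\mathcal O|$. Otherwise, by symmetry of the random partition, it is uniform among the unused names.

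Define the *ideal model* as the one in which all names are uniform and independent of everything else. The two models can be coupled so that they differ with probability $O(LQ'^2/|\mathcal O|)$, for every learner and every $\theta$. The policy that plays the true codes has the same performance in both. Letting $|\mathcal O|\to\infty$, it suffices to work in the ideal model.

**Bounding the information.** We add to the learner's transcript its internal randomness, the labels of its roots, the labels redrawn at ends of cycles, and all random increments. The conditional laws of these quantities, and of contexts and names, do not depend on $\theta$. Let $\mathbb P_\theta$ be the law of this extended transcript. The counter at every node is a function of $\theta$ and of the transcript so far.

Let $\ell$ be live in $\theta$ with code $z$, and let $\theta^\ell$ be $\theta$ with $\ell$ made dead. Consider a paying transition, and the part of the path leading to it that lies in the current cycle. Define two quantities for this part.

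- $I_\ell$ is $1$ if it begins at a root strictly inside a slot with lock $\ell$, and $0$ otherwise.
- $n_\ell(z)$ is the number of its complete slots with lock $\ell$ and action string $z$.

Then $\sum_\ell I_\ell\le1$ and $\sum_{\ell,z}n_\ell(z)\le q$. Clipping is $1$-Lipschitz, so the counters $y$ and $y'$ computed under $\theta$ and $\theta^\ell$ satisfy
$$(y-y')^2\le\big(I_\ell+n_\ell(z)\big)^2\le2I_\ell+2q\,n_\ell(z).$$

Under condition (ii), no path to a paying transition contains a step of a slot of the current cycle. Thus $\mathbb P_\theta=\mathbb P_{\theta^\ell}$.

Under condition (i), let $Z_\ell$ be the sum of $I_\ell+q2^{-w}\sum_zn_\ell(z)$ over all paying transitions. Then $\sum_\ell Z_\ell\le Q(1+q^22^{-w})\le2Q$. For two $\pm1$ variables with means in $[-\frac12,\frac12]$, the KL divergence is at most $\frac43$ times the squared difference of the means, by the $\chi^2$ bound. Therefore
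$$\mathbb E\big[\mathrm{KL}(\mathbb P_{\theta^\ell}\|\mathbb P_\theta)\,\big|\,\ell\text{ live}\big]\overset{(a)}\le\tfrac83\delta^2\,\mathbb E[Z_\ell\mid\ell\text{ dead}]\overset{(b)}\le\tfrac{16}3\delta^2\,\mathbb EZ_\ell .$$
**(a)** is the chain rule, averaged over $z$, on which $\mathbb P_{\theta^\ell}$ does not depend. **(b)** holds because $\ell$ is dead with probability $\frac12$.

The average over $\ell$ is at most $\frac{32}3\delta^2Q/\Lambda\le\frac18$. By the inequalities of Pinsker and Jensen, under either condition the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^\ell}$ is at most $\frac14$, on average over $\ell$ and over $\theta$ with $\ell$ live.

**Counting missed locks.** Consider a complete slot of the test trajectory with lock $\ell$. The action string played there is a randomized function of the transcript. Under $\mathbb P_{\theta^\ell}$, it equals the uniform code $z$ with probability $2^{-w}\le\frac14$. Under $\mathbb P_\theta$, this probability is thus at most $\frac12$ on average over $\ell$.

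A slot therefore contains a live lock that the policy fails to open with probability at least $\frac14$. This holds on average over the slots in the finite-horizon version, and for every complete slot in the discounted version.

**The cost of a miss.** In a complete cycle, couple the test trajectory with that of the policy playing the true codes. Use the same contexts, initial counter $y_0$ and increments. The counter of the latter policy is never smaller.

Let $E$ be the event that $15q\le y_0<84q$ and that all partial sums of the $100q^2$ increments are less than $15q$ in absolute value. The increments have variance $\frac12$, so Kolmogorov's inequality gives
$$\mathbb P(E)\ge0.69\Big(1-\frac{50}{225}\Big)>\frac12 .$$
On $E$ no clipping occurs, and the final counters differ by the number of missed live locks. In the ideal model, $E$ is independent of that number. Each miss thus costs at least $\delta/2$ in expectation at each of the $m$ paying steps.

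The finite-horizon version has $q\lfloor H/(3m)\rfloor\ge H/(6w)$ slots. Its loss is at least
$$\frac1H\cdot\frac H{6w}\cdot\frac{m\delta}8=\frac{q\delta}{48}.$$

In the discounted version, the initial cycle contributes a non-negative loss by the same coupling. The $i$-th cycle after it, for $i\ge0$, ends by time $3m(i+2)$. The loss is at least
$$(1-\gamma)\sum_{i\ge0}\gamma^{3m(i+2)}\,\frac{qm\delta}8\ge\gamma^{6m}\frac{q\delta}{24}.\qquad∎$$

## E. Proof of Theorem 2

**Upper bound.** Apply Eq. 4 with $m=m_*$ and use Remark 1. If $B<4m_*$, then $m_*\sigma\ge\frac12$, and the bound is trivial because the loss is at most $2$.

**The lock MDPs.** Suppose that $\delta\le\bar d_m/(Lm)$. The properties of a profile give $\delta L\min(j,m)\le\bar d_j\le1$ for all $j$. By Lemma 3, the MDPs of Sec. 6.2 then belong to our class.

If $M\le H/6$, take $w=2$, $q=\lceil M/2\rceil$ and $\delta=\bar d_m/(Lm)$. Then $M\le m\le2M\le H/3$, and Lemma 4(ii) gives
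$$\mathcal L_M\gtrsim\bar d_m/m\ge\bar d_M/(2M).\tag{9}$$

Now take any $M$, and any $q,w$ with $2^w\ge q^2$ and $3m\le H$. We have $\Lambda\ge hH/(6w)$ and $Q=HB$. So condition (i) holds for $\delta=\min\{\bar d_m/(Lm),\,\sigma/(25\sqrt w)\}$, and
$$\mathcal L_M\gtrsim\min\Big\{\frac{\bar d_m}m,\ \frac{m\sigma}{w^{3/2}}\Big\}.\tag{10}$$

**Two elementary bounds.** We show that
$$\mathcal L_M\ge\sigma/8\qquad\text{and}\qquad\mathcal L_M\ge\bar d'/2.\tag{11}$$

For the first, let the state be one of $h$ contexts, redrawn uniformly at each stage. The actions are $\pm1$. The reward is $\pm1$ with mean $a\theta_{t,x}\sigma/4$, for independent uniform signs $\theta_{t,x}$. Let $\Pi_t$ contain all deterministic rules, and let $\mathcal F_t=\{\pm\sigma/4\}^h$ for $t<H$, which is allowed since $D\ge h$. Then $d'=0$ and all $d_m$ vanish.

Flipping $\theta_{t,x}$ changes the law of the transcript by a KL divergence of at most $\sigma^2/3$ times the expected number of transitions simulated at $(t,x)$. This number averages at most $B/h=\sigma^{-2}$, so the average total variation distance is below $\frac12$. The output policy thus errs with average probability at least $\frac14$, and each error costs $\sigma/2$.

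For the second, let the state be a name that hides a uniform sign, redrawn at each stage. Action $0$ pays $0$, and action $1$ pays $\bar d'$ times the sign. Let $\Pi_t$ contain only the constant rule $0$, and let $\mathcal F_t=\{0\}$. Then all $d_m$ vanish, and both $d'$ and the optimal performance equal $\bar d'/2$. After removing the names as in Appendix D, every output policy has performance $0$.

**Combining the bounds.** By Eq. 11, it remains to prove $\mathcal L_M\gtrsim\Phi(m_*)/\log^{3/2}H$. Let $m_0$ be the largest $m\le M$ with $\bar d_m/m\ge m\sigma$, or $0$ if there is none.

If $m_0=M<H$, then $\Phi(m_*)\le2\bar d_M/M$, and Eq. 9 concludes.

Otherwise, evaluating $\Phi$ at $\min(m_0+1,H)$ gives $\Phi(m_*)\le2(m_0+1)\sigma$. Let $w=\lceil2\log_2H\rceil$.

- If $m_0<3w$, then $\Phi(m_*)\le6w\sigma$, and Eq. 11 concludes.
- If $m_0\ge3w$, take $q=\lfloor m_0/(3w)\rfloor$. Then $2^w\ge q^2$ and $m_0/6\le m\le m_0/3$. Moreover, $\bar d_m/m\ge\bar d_{m_0}/m_0\ge m_0\sigma$. Eq. 10 gives $\mathcal L_M\gtrsim m_0\sigma/w^{3/2}$, which concludes. ∎

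## F. Proof of Theorem 3

The assumptions imply $\sigma\le d^2$ and $D/(dB)\le d\sigma$.

**Upper bound.** Take $m=\lceil\sqrt{d/\sigma}\rceil$ and $N=\lceil1/d\rceil$. Every term of Eq. 5 is then $O(\sqrt{d\sigma})$, for all $\gamma$.

It remains to treat the case $B<8mN$, where Eq. 5 does not apply. We have $mN\le4/\sqrt{d\sigma}$ and $\sqrt{d\sigma}\ge\sigma\ge B^{-1/2}$. This case therefore forces $B\le1024$ and $\sqrt{d\sigma}\ge1/32$, and the bound is trivial.

**Lower bound.** Use the discounted version of the hard MDP with
$$w=\lceil\log_2B\rceil,\qquad q=\Big\lceil\frac{\sqrt{d/\sigma}}w\Big\rceil,\qquad\delta=\min\Big\{\frac d{4Lm},\ \frac\sigma{15\sqrt w}\Big\}.$$
Then $2\le w\le h$, $q^2\le B\le2^w$, and $\sqrt{d/\sigma}\le m\le2w\sqrt{d/\sigma}$.

By Lemma 3, all functions in the convex hulls of the sets $U^j$ have span at most $d$, so the problem belongs to our class. Since $\Lambda\ge h/(2w)$ and $Q=B$, condition (i) of Lemma 4 holds. For every $\gamma$ with $\gamma^m\ge\frac12$, we obtain
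$$\mathcal L^\gamma\gtrsim q\delta=\min\Big\{\frac d{400m},\ \frac{m\sigma}{15w^{3/2}}\Big\}\gtrsim\frac{\sqrt{d\sigma}}{w^{3/2}}.\qquad∎$$
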